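\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{{\sl Proof\/}:\ \ }{\hfill$\Box$\vspace{\baselineskip}}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{On Breaking the $\sqrt\kappa$ Barrier in Distributed Coordinate Descent with Quantized Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many bits are needed to minimize a smooth strongly convex function of $d$ variables with condition number $\kappa$. Each of $d$ machines can evaluate one quantized partial derivative and has its own link to a fusion center. Accelerated methods exchange $\tilde O(d^2\sqrt\kappa)$ bits in this setting. We give a randomized algorithm that exchanges $\tilde O(d^2\kappa^{2/5})$ bits for all $\kappa\le d^5$, with no assumption on higher derivatives. We further prove that, in high dimension, every protocol whose machines read at most $d^{1.4}$ bits of derivative values needs $\Omega(d^2\sqrt\kappa)$ bits of communication, however its messages are encoded. Hence $\sqrt\kappa$ is a true barrier for the usual coordinate methods, and polynomial local computation removes it.
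\end{abstract}

\section{Introduction}\label{sec:intro}
When the features of a data set are stored at different locations, it is natural to make each machine responsible for one coordinate of the gradient \cite{hydra}. El Gamal and Lai \cite{source} considered this arrangement with channels of finite capacity. They asked whether randomized coordinate descent survives the quantization of its updates, and at what cost in speed. They gave a sufficient condition on the quantizer, with an iteration bound of order $d\kappa^2$ up to a logarithm.

Much better bounds are now available. Accelerated coordinate descent needs $\tilde O(d\sqrt\kappa)$ iterations \cite{nesterov,nuacdm}. Quantizers that shrink with the error preserve linear convergence \cite{tl,magnusson}, including the accelerated rate \cite{dq}. However, a partial derivative depends on all the coordinates, so each update has to reach every machine. Over point-to-point links, these methods therefore use $\tilde O(d\sqrt\kappa)$ bits per link and $\tilde O(d^2\sqrt\kappa)$ bits in total. The same cost per link is the benchmark for two-way compression when the samples are distributed \cite{bicolor}. Cutting plane methods \cite{vaidya} use $\tilde O(d^3)$ bits, which is smaller only if $\kappa>d^2$. We know of no earlier bound below $d^2\min\{\sqrt\kappa,d\}$ for general smooth functions in this setting.

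It was also unclear whether this cost is necessary. The lower bounds of \cite{chen} for distributed features count rounds under a span assumption. The bound of \cite{tyurin} on the traffic from the server concerns nonconvex problems and random sparsification. The bit bounds of \cite{vww,ghadiri} concern problems such as regression and linear programming with distributed samples. This leaves a basic question: does the number of bits have to grow like $\sqrt\kappa$?

In this paper, we show that the answer depends on how much the machines compute between messages. With polynomially many local evaluations, $\tilde O(d^2\kappa^{2/5})$ bits suffice for $\kappa\le d^5$. This improves on both of the above bounds whenever $1\ll\kappa\ll d^{5/2}$. With up to about $d^{1.4}$ evaluations in total, $\Omega(d^2\sqrt\kappa)$ bits are necessary in high dimension, so accelerated methods are nearly optimal in that class.

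The algorithm rests on two observations. First, sending a point to a machine costs $\tilde O(d)$ bits, and for the same price the machine can return a row of the Hessian. By symmetry, that row is also a column, and it describes how the \emph{whole} gradient responds to one coordinate. Second, after a slight Gaussian smoothing, the Hessian of any smooth convex function is stable in the Frobenius norm, at a rate controlled by function values.

We use several known tools: Gaussian smoothing \cite{duchi}, accelerated proximal steps \cite{guler} restricted to balls \cite{ball}, variance reduction \cite{xiao}, and Hessian control variates \cite{gower}. The closest algorithmic work is \cite{jst}. It proves a different, multiplicative stability property for the smoothed Hessian and uses it to reduce parallel depth. Distributed Newton methods such as \cite{fednl} also transmit curvature, but they assume a Lipschitz Hessian. Our lower bound uses the spiked matrix instance that Simchowitz \cite{simchowitz} introduced for full gradient queries. Its analysis is inspired by Fisher information bounds under communication constraints \cite{barnes} and by sequential rate distortion theory \cite{tatikonda}.

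Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:convergence} proves the upper bound, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusion} concludes and lists what remains open.

\section{Problem Formulation}\label{sec:formulation}
Let $f:\mathbb R^d\to\mathbb R$, $d\ge2$, be $L$-smooth and $m$-strongly convex, with minimizer $x^*$ and condition number $\kappa=L/m$. A point $x^0$ with $\|x^0-x^*\|\le R$ is given, and $L,m,R$ are known. For an accuracy $\epsilon<R^2$ and a confidence level $\rho\le1/2$, a fusion center must output $\hat x$ with
\begin{equation}\label{eq:goal}
\Pr(\|\hat x-x^*\|^2\le\epsilon)\ge1-\rho .
\end{equation}

Machine $j\in\{1,\dots,d\}$ accesses $f$ only through \emph{evaluations}. In an evaluation, it chooses a point $x\in x^0+\Delta'\mathbb Z^d$ whose integer coordinates have $w$ bits. It obtains $Q(\partial_jf(x))$, the nearest multiple of $\Delta$, clipped to $w$ bits. The resolutions $\Delta,\Delta'$ and the word length $w\ge\log_2d$ are fixed by the protocol.

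The center has no access to $f$. It repeatedly selects a machine, sends it a message, and receives a reply. Messages are prefix-free bit strings, and a machine sees only its own link. Its actions may be arbitrary functions of the messages it has received, its own evaluations, and randomness shared by all parties. All other computation is free. The \emph{traffic} is the total number of bits on all links in both directions.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Also, $e_j$ is the $j$th unit vector, $\sym X=(X+X^T)/2$, and $\avg_j=\frac1d\sum_j$. The notation $\tilde O$ hides polylogarithmic factors in $d$, $\kappa$, $R^2/\epsilon$ and $1/\rho$. We set
\[
K=\lceil\log_2(\kappa R^2/\epsilon)\rceil,\qquad \Lambda=\log(d\kappa K/\rho).
\]

\section{Quantized Randomized Curvature Sampling}\label{sec:algorithm}
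The algorithm runs $K$ stages. Each stage halves a bound $G$ on the optimality gap, starting from $G=LR^2/2$. A stage begins at a point $\bar x$ known to all machines and works with $f(\bar x+\sqrt{G/L}\,x)/G$, which we again call $f$. Thus $f$ is $1$-smooth and $1/\kappa$-strongly convex, and $f(0)-\min f\le1$. Define
\[
F(x)=\E f(x+\sigma\xi),\quad \xi\sim\mathcal N(0,I),\quad \sigma=\frac1{2\sqrt d},
\]
and let $H=\nabla^2F$. Then $F$ is $1$-smooth and $1/\kappa$-strongly convex, and $f\le F\le f+1/8$. Gaussian integration by parts and the symmetry of $H$ give
\begin{equation}\label{eq:row}
H(x)e_j=\sigma^{-1}\E[\partial_jf(x+\sigma\xi)\,\xi].
\end{equation}
Machine $j$ can estimate the right side on its own.

In a \emph{contact} with machine $j$ at $x$, the center sends a quantized version of $x$. The machine returns estimates of $\partial_jF(x)$ and $H(x)e_j$, each with error at most $\eta=(d\kappa K/\rho)^{-C_1}$, where $C_1$ is a large constant.

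Suppose that all machines have been contacted at an anchor point $a$. To estimate $\nabla F(x)$, the center sets $v=x-a$. It draws $j$ with probability $v_j^2/\|v\|^2$ and $t$ uniformly from $[0,1]$, and it contacts only machine $j$ at $a+tv$. It then forms
\begin{equation}\label{eq:est}
\begin{split}
V(x)={}&\nabla F(a)+H(a)v\\
&+\frac{\|v\|^2}{v_j}\big(H(a+tv)-H(a)\big)e_j
\end{split}
\end{equation}
with the replies in place of the exact values. If $v=0$, the last term is omitted.

These estimates are used to approximate $\prox(y)$, the minimizer of
\[
\Phi_y(x)=F(x)+\tfrac\lambda2\|x-y\|^2 .
\]
The parameters are
\[
\lambda=\kappa^{-1/5},\quad \alpha=\tfrac12\kappa^{-2/5},\quad N=\lceil4/\alpha\rceil,
\]
$r_0^2=\max\{\lambda,1/d\}$, and $I_0=\lceil C_1\Lambda\rceil$. Let $\pi_{y,r}$ denote the projection onto the ball of radius $r$ around $y$.

\begin{table}[htb]
\centering
\begin{tabular}{l}
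{\bf Algorithm:} One Stage of Curvature Sampling\\ \hline\hline
1: $x_0=z_0=0$\\
2: {\bf for} $k=0,\dots,N-1$ {\bf do}\\
3: \quad $y_k=(x_k+\alpha z_k)/(1+\alpha)$, \ $p_k=\textsc{Prox}(y_k)$\\
4: \quad $x_{k+1}=(y_k+p_k)/2$\\
5: \quad $z_{k+1}=(1-\alpha)z_k+\alpha y_k+(p_k-y_k)/(2\alpha)$\\
6: round $\textsc{Prox}(x_N)$ to within $1/200$; send it to all machines\\[4pt]
{\bf Procedure} $\textsc{Prox}(y)$\\ \hline\hline
1: {\bf for} $r=r_0,2r_0,4r_0,\dots$ {\bf do}\\
2: \quad $a=y$, \ $h=1/(1920dr^2)$, \ $J=\lceil4/(\lambda h)\rceil$\\
3: \quad {\bf repeat} $I_0$ times\\
4: \qquad contact all machines at $a$, and set $q_0=a$\\
5: \qquad {\bf for} $i=0,\dots,J-1$ {\bf do}\\
6: \qquad\quad $q_{i+1}=\pi_{y,r}\big(q_i-hV(q_i)-h\lambda(q_i-y)\big)$\\
7: \qquad $a=(q_1+\dots+q_J)/J$\\
8: \quad {\bf if} $\|a-y\|\le r/2$ {\bf then return} $a$
\end{tabular}
\end{table}

The algorithm aborts if it is about to exceed the budget stated below, or to make a contact at a point of norm greater than $30\sqrt\kappa$.

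\section{Convergence Analysis}\label{sec:convergence}
\begin{theorem}\label{thm:upper}
For every $L$-smooth and $m$-strongly convex $f$, the algorithm satisfies (\ref{eq:goal}) with
\[
O\big((d\kappa^{2/5}+\kappa^{3/5})K\Lambda\big)
\]
contacts. Each contact uses $O(d\Lambda)$ bits and a number of evaluations polynomial in $d\kappa K/\rho$, with word length $w=O(K+\Lambda)$. In particular, for $\kappa\le d^5$ the traffic is
\[
O\big(d^2\kappa^{2/5}K\Lambda^2\big).
\]
\end{theorem}

\begin{proof}
We analyze one stage. Let $x_F$ and $F^*$ be the minimizer and the minimum of $F$. Below, ``polynomial'' refers to the variable $d\kappa K/\rho$.

\step{Step 1 (Stability of the Hessian):} We claim that for all $x,y$,
\begin{equation}\label{eq:stable}
\begin{split}
&\|H(x)-H(y)\|_F^2\\
&\quad\le8d\big(F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big).
\end{split}
\end{equation}
The coordinates of $\xi$ are orthonormal random variables. Applying Bessel's inequality to (\ref{eq:row}) and summing over $j$, we bound the left side by
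\[
\sigma^{-2}\E\|\nabla f(x+\sigma\xi)-\nabla f(y+\sigma\xi)\|^2 .
\]
Every convex $1$-smooth function satisfies
\[
\|\nabla f(x')-\nabla f(y')\|^2\le2\big(f(x')-f(y')-\langle\nabla f(y'),x'-y'\rangle\big).
\]
Taking expectations and using $\sigma^{-2}=4d$ proves (\ref{eq:stable}). In particular, $\|H(x)-H(y)\|_F\le2\sqrt d\,\|x-y\|$.

\step{Step 2 (Implementing a contact):} The center rounds $x$ to a point $\tilde x$ on a grid of mesh $\eta/(4d)$. This takes $O(d\Lambda)$ bits. By Step 1 and smoothness, it changes each requested quantity by at most $\eta/4$.

Let $\phi=\partial_jf(\tilde x+\sigma\xi)-\partial_jf(\tilde x)$, so that $|\phi|\le\sigma\|\xi\|$. Then
\[
\partial_jF(\tilde x)=\partial_jf(\tilde x)+\E\phi,\qquad H(\tilde x)e_j=\E[\phi\xi/\sigma].
\]
Both random quantities have second moment at most $3d^2$. By Chebyshev's inequality, averages of polynomially many samples have error at most $\eta/4$, except with any prescribed inverse polynomial probability. With such a probability excepted, all samples also have polynomial norm. Hence inverse polynomial resolutions in the evaluations and in the reply add at most $\eta/2$ to the error.

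The reply has $O(d\Lambda)$ bits. The scales of the stages differ by a factor of at most $2^{K/2}$, so $w=O(K+\Lambda)$ suffices.

By a union bound, all replies are accurate with probability at least $1-\rho/2$. In the rest of the proof, we replace any inaccurate reply by the exact value. This changes the run with probability at most $\rho/2$.

\step{Step 3 (The variance):} Fix $y$ and $r$. Let $p$ minimize $\Phi_y$ on the ball of radius $r$ around $y$, and let $\Gamma(x)=\Phi_y(x)-\Phi_y(p)$. For $x$ in the ball, $\langle\nabla\Phi_y(p),x-p\rangle\ge0$. Therefore (\ref{eq:stable}) gives
\[
\|H(x)-H(p)\|_F^2\le8d\,\Gamma(x).
\]
Let $V^\circ$ be (\ref{eq:est}) with exact values, where $a$ and $x$ lie in the ball. Its mean is
\[
\nabla F(a)+\int_0^1H(a+tv)v\,dt=\nabla F(x).
\]
Its variance is at most the second moment of its last term. Using the triangle inequality through $H(p)$, the convexity of $\Gamma$, and $\|v\|\le2r$, we obtain
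\begin{align}
\E\|V^\circ-\nabla F(x)\|^2&\le\|v\|^2\,\E_t\|H(a+tv)-H(a)\|_F^2\nonumber\\
&\le64dr^2\,\E_t\big[\Gamma(a+tv)+\Gamma(a)\big]\nonumber\\
&\le96dr^2\big(\Gamma(a)+\Gamma(x)\big).\label{eq:var}
\end{align}
Since $\E[\|v\|^4/v_j^2]\le d\|v\|^2$, the errors in the replies satisfy
\[
(\E\|V-V^\circ\|^2)^{1/2}\le\eta_1:=\sqrt d\,\eta(1+6r).
\]

\step{Step 4 (The proximal step):} Let $n_i=V(q_i)-\nabla F(q_i)$. The function $\Phi_y$ is $2$-smooth, so
\[
\Gamma(q_{i+1})\le\langle\nabla\Phi_y(q_i),q_{i+1}-p\rangle+\|q_{i+1}-q_i\|^2 .
\]
The optimality condition of the projection bounds $\langle\nabla\Phi_y(q_i)+n_i,q_{i+1}-p\rangle$ by
\[
\frac{\|q_i-p\|^2-\|q_{i+1}-p\|^2-\|q_{i+1}-q_i\|^2}{2h}.
\]
Also, $\langle n_i,q_i-q_{i+1}\rangle\le h\|n_i\|^2+\|q_{i+1}-q_i\|^2/(4h)$. Since $h\le1/4$, these inequalities give
\begin{align*}
\Gamma(q_{i+1})\le{}&\frac{\|q_i-p\|^2-\|q_{i+1}-p\|^2}{2h}\\
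&+h\|n_i\|^2+\langle n_i,p-q_i\rangle .
\end{align*}
By Step 3, the last line has conditional expectation at most
\[
\tfrac1{10}\big(\Gamma(a)+\Gamma(q_i)\big)+\eta_2,\qquad \eta_2=2h\eta_1^2+2r\eta_1 .
\]
We sum over $i$, and use $J\ge10$ and
\[
\frac{\|a-p\|^2}{2h}\le\frac{\Gamma(a)}{\lambda h}\le\frac J4\Gamma(a).
\]
This yields $0.9\sum_{i=1}^J\E\Gamma(q_i)\le0.36J\,\Gamma(a)+J\eta_2$. By convexity, the next anchor $a^+$ satisfies
\begin{equation}\label{eq:contract}
\E\Gamma(a^+)\le0.4\,\Gamma(a)+2\eta_2 .
\end{equation}

Suppose that $\|y-x_F\|\le3\sqrt\kappa$ and $r\le24\sqrt\kappa$. Then $\Gamma(y)\le9\kappa/2$. Set $\chi=1/(200\kappa)$. By (\ref{eq:contract}), strong convexity and Markov's inequality, the anchor after $I_0$ repetitions is within $\chi$ of $p$. The failure probability is any prescribed inverse polynomial if $C_1$ is large. We choose it so that the failures over all stages have total probability at most $\rho/2$, and we assume that none occurs.

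Let $s=\|\prox(y)-y\|$. Then $s\le\|y-x_F\|\le3\sqrt\kappa$. Note that $\chi\le r_0/4$. If the test in line 8 succeeds, then $p$ is interior to the ball and equals $\prox(y)$. The test does succeed once $r\ge4s$, so $r$ never exceeds $\max\{r_0,8s\}\le24\sqrt\kappa$.

One repetition uses $d+J=O(dr^2/\lambda)$ contacts. Summing over the radii, $\textsc{Prox}(y)$ returns a point within $\chi$ of $\prox(y)$ after
\begin{equation}\label{eq:proxcost}
O\big(\Lambda(d+1/\lambda+ds^2/\lambda)\big)
\end{equation}
contacts.

\step{Step 5 (The outer loop):} Let $F_\lambda(y)=\min_x\Phi_y(x)$ be the Moreau envelope. It is $\lambda$-smooth, and it is $\mu$-strongly convex with $\mu=1/(2\kappa)$ because $\lambda\ge1/\kappa$. It has minimizer $x_F$ and minimum $F^*$, and $\nabla F_\lambda(y)=\lambda(y-\prox(y))$. Define
\[
\Psi_k=F_\lambda(x_k)-F^*+\tfrac\mu2\|z_k-x_F\|^2 .
\]
Then $\Psi_0\le2(F(0)-F^*)\le9/4$.

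Write $g=\nabla F_\lambda(y_k)$ and $s_k=\|g\|/\lambda$, and suppose first that $p_k$ is exact. Since $\alpha^2=\mu/(2\lambda)$, the updates are
\[
x_{k+1}=y_k-\frac g{2\lambda},\qquad z_{k+1}=(1-\alpha)z_k+\alpha y_k-\frac\alpha\mu g .
\]
Smoothness gives $F_\lambda(x_{k+1})\le F_\lambda(y_k)-3\|g\|^2/(8\lambda)$. Expanding the square and using $\alpha(z_k-y_k)=y_k-x_k$, we get
\begin{align*}
\tfrac\mu2\|z_{k+1}-x_F\|^2\le{}&(1-\alpha)\big(\tfrac\mu2\|z_k-x_F\|^2+\langle g,x_k-y_k\rangle\big)\\
&+\alpha\big(\tfrac\mu2\|y_k-x_F\|^2+\langle g,x_F-y_k\rangle\big)\\
&+\|g\|^2/(4\lambda).
\end{align*}
We add these two bounds and apply convexity and strong convexity at $y_k$. The result is $\Psi_{k+1}\le(1-\alpha)\Psi_k-\lambda s_k^2/8$.

If $\Psi_k\le9/4$, then $x_k,z_k,y_k$ and the exact next iterates lie within $3\sqrt\kappa$ of $x_F$. Hence Step 4 applies, and all contacts are at points of norm at most $30\sqrt\kappa$. An error $\chi$ in $p_k$ moves $x_{k+1}$ by at most $\chi/2$ and $z_{k+1}$ by at most $\kappa^{2/5}\chi$. It therefore changes $\Psi_{k+1}$ by at most $4\sqrt\kappa\,\chi\le\alpha/20$. By induction, $\Psi_k\le9/4$ for all $k$, and
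\[
\Psi_{k+1}\le(1-\alpha)\Psi_k-\lambda s_k^2/8+\alpha/20 .
\]
It follows that
\begin{equation}\label{eq:sum}
\Psi_N\le\frac18,\qquad \sum_{k<N}s_k^2\le\frac{20}\lambda .
\end{equation}

The point $p=\prox(x_N)$ satisfies $\|p-x_N\|^2\le1/(4\lambda)$ and
\[
f(p)\le F_\lambda(x_N)\le F^*+1/8\le\min f+1/4 .
\]
In particular, $\|\nabla f(p)\|\le1$. The output of the stage is within $1/100$ of $p$, so its gap is at most $1/2$.

\step{Step 6 (The total cost):} By (\ref{eq:proxcost}) and (\ref{eq:sum}), a stage uses
\[
O\big(\Lambda(Nd+N/\lambda+d/\lambda^2)\big)=O\big(\Lambda(d\kappa^{2/5}+\kappa^{3/5})\big)
\]
contacts. Announcing its output costs no more than $d$ further contacts. After $K$ stages, the gap in the original units is at most $LR^2/2^{K+1}\le m\epsilon/2$. Strong convexity now gives (\ref{eq:goal}).
\end{proof}

Note that the exponent comes from balancing two costs. The anchors need about $d\sqrt{\lambda\kappa}$ contacts, and the sampled columns need about $d/\lambda^2$. The choice $\lambda=1$ recovers the cost of the accelerated gradient method.

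\section{A Lower Bound for Protocols with Few Evaluations}\label{sec:lower}
Accelerated gradient and coordinate methods make $\tilde O(d\sqrt\kappa)$ evaluations. In this section, we show that no encoding of their messages can achieve the traffic of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $d\ge\kappa^{C_0}$ and $\epsilon\le R^2/(2\sqrt\kappa)$. Suppose that a randomized protocol satisfies (\ref{eq:goal}) with $\rho=1/2$ for all quadratic $f$ in our class, and that it makes at most $n$ evaluations in total, where
\[
nw\le d^{1.4}.
\]
Then, in the worst case, the center sends at least $c_0d^2\sqrt\kappa$ bits.
\end{theorem}

\begin{proof}
Let $\gamma=\sqrt{5/\kappa}$. After scaling, we may take $L=5$, $m=\gamma^2$, $R^2=d/\gamma$ and $x^0=0$. Then $\epsilon\le d/4$. The symbols of the previous two sections are no longer in use.

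We write $o(1)$ for a quantity of size $O(\gamma^{-C}d^{-c})$, where $C,c>0$ are absolute constants. For a random quantity, this refers to its expected absolute value unless stated otherwise. If $C_0$ is large, such terms are smaller than any fixed power of $\gamma$.

\step{Step 1 (The instance):} Let $W$ be symmetric with independent centered Gaussian entries on and above the diagonal. Their variance is $1/d$ off the diagonal and $2/d$ on it. Let $u,z\sim\mathcal N(0,I)$ be independent of each other and of $W$. Set $\theta=1+\gamma$ and $\nu=1+2\gamma$, and define
\begin{gather*}
M=W+\tfrac\theta duu^T,\qquad A=(\nu+1/\nu)I-M,\\
b=\gamma u+z,\qquad f(x)=\tfrac12x^TAx-b^Tx .
\end{gather*}

We use the following standard facts. We have $\E\|W\|=O(1)$. For some absolute $c>0$, with probability $1-O(d^{-c})$, we have $\|W\|\le2+d^{-c}$ and the spectral distribution of $W$ is within Kolmogorov distance $d^{-c}$ of the semicircle law \cite{eyy}.

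For $\beta\in[\theta,\nu]$, let $G_\beta=((\beta+1/\beta)I-W)^{-1}$. The semicircle law gives
\[
\tfrac1d\tr G_\beta=\frac1\beta+o(1),\qquad \tfrac1d\tr G_\beta^2=\frac1{\beta^2-1}+o(1).
\]
By Chebyshev's inequality, the corresponding quadratic forms in $u$ or $z$, divided by $d$, have the same values, and the mixed forms are $o(1)$. All statements in this step hold with probability $1-o(1)$.

Choose $\beta>1$ with $\beta+1/\beta=\nu+1/\nu-\gamma^2$. For small $\gamma$, the right side exceeds $\theta+1/\theta$ by at least $\gamma^2$. Hence $\beta\ge\theta+\gamma^2$ and $\theta u^TG_\beta u/d<1$. This implies $A\succeq\gamma^2I$, and clearly $A\preceq5I$. The Sherman--Morrison formula gives $x^*=G_\nu z+(\nu+o(1))G_\nu u$. Therefore
\[
\frac{\langle x^*,u\rangle}d=1+o(1),\qquad \frac{\|x^*\|^2}d=\frac{1+\nu^2}{\nu^2-1}+o(1).
\]
The last fraction is at most $1+1/(2\gamma)$, so $f$ belongs to our class. Moreover, every $\hat x$ with $\|\hat x-x^*\|^2\le d/4$ satisfies $\|\hat x\|^2\le d/\gamma$ and
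\begin{equation}\label{eq:overlap}
\frac{\langle\hat x,u\rangle^2}{d\|\hat x\|^2}\ge\frac\gamma4-o(1).
\end{equation}

Let $B$ be the worst-case number of bits sent by the center. On every input, we stop the protocol before it exceeds $B$ such bits or $n$ evaluations. We then fix its randomness so that (\ref{eq:overlap}) holds with probability at least $1/2-o(1)$.

\step{Step 2 (A martingale):} Let time $t=0,\dots,n$ count evaluations, with idle steps at the end if necessary. An evaluation by machine $j$ at $x$ is determined by $b$ and $\langle M,\sym(e_jx^T)\rangle$. Let $Z_t$ be the span of the first $t$ matrices $\sym(e_jx^T)$, and let $\Pi_t$ be the orthogonal projection onto it. Let $U_t$ be the unit matrix added to an orthonormal basis at time $t$, or $U_t=0$ if $Z_t=Z_{t-1}$.

Define the observations $\mathcal O_t=(b,\langle M,U_1\rangle,\dots,\langle M,U_t\rangle)$, and let $\mathcal F_t$ be generated by $(u,\mathcal O_t)$. The matrix $U_t$ is determined by $\mathcal O_{t-1}$. By rotation invariance, given $\mathcal F_t$, the matrix $W-\Pi_tW$ is $\sqrt{2/d}$ times a standard Gaussian in the symmetric matrices orthogonal to $Z_t$. Hence
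\[
s_t=\gamma z+\theta(\Pi_tW)u
\]
has increments $g_th_t$. Here $h_t=\theta\sqrt{2/d}\,U_tu$ is $\mathcal F_{t-1}$-measurable, and $g_t$ is standard normal given $\mathcal F_{t-1}$. Put
\[
\Sigma_t=\gamma^2I+\sum_{i\le t}h_ih_i^T,\qquad \tau_t=\tfrac1d\tr\Sigma_t .
\]
For every vector $y$,
\begin{equation}\label{eq:form}
y^T\Sigma_ty=\gamma^2\|y\|^2+\tfrac{2\theta^2}d\|\Pi_t\sym(yu^T)\|_F^2 .
\end{equation}

We need two properties of $s_t$. Given $u$, the vector $s_\infty=\gamma z+\theta Wu$ is centered Gaussian. Its covariance satisfies
\[
\Sigma_t\preceq\Sigma_\infty\preceq(\gamma^2+2\theta^2\|u\|^2/d)I .
\]
Also, $\|s_t\|^2-\tr\Sigma_t=\E[\|s_\infty\|^2-\tr\Sigma_\infty\mid\mathcal F_t]$, and the quantity inside the expectation has second moment $O(d)$. Thus, at every stopping time,
\begin{equation}\label{eq:norm}
\|s_t\|^2/d=\tau_t+o(1).
\end{equation}

Next, up to a constant, the log-density of $u$ given $\mathcal O_t$ is
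\[
-\tfrac12\|u\|^2-\tfrac12\|b-\gamma u\|^2-\tfrac d4\|\Pi_t(M-\tfrac\theta duu^T)\|_F^2 .
\]
Its gradient is $s_t-u$, and its Hessian is $-(I+\Sigma_t-\theta\Pi_tW)$. The Hessian has expected norm $O(1)$, because $\Pi_tW=\E[W\mid\mathcal F_t]$. Let $t$ be fixed, and let $P\succeq0$ be determined by $\mathcal O_t$, with $\tr P\le n'$. Integration by parts in $u$ gives
\begin{equation}\label{eq:stein}
\E\,(s_t-u)^TP(s_t-u)=O(n').
\end{equation}
We apply this at time $n$ to the projection onto $\hat x$. Together with (\ref{eq:overlap}) and (\ref{eq:norm}), it yields
\begin{equation}\label{eq:reach}
\Pr(\tau_n\ge\gamma/8)\ge1/2-o(1).
\end{equation}

\step{Step 3 (Separating the machines):} Each off-diagonal entry of $M$ is visible to two machines. We now show that this has little effect on $\Sigma_t$.

Fix $t$. For a symmetric set $\Omega$ of index pairs, take the points evaluated so far by machine $j$ and divide them by $\Delta'$. Set to zero every coordinate $i$ with $(j,i)\in\Omega$. Let $\mathcal L_j\subseteq\mathbb Z^d$ be the lattice that these vectors generate, and let $P_j$ be the projection onto its span. Start with $\Omega=\emptyset$. While some $(P_j)_{ii}>d^{-1/2}$, add the first such pair $(j,i)$ and its transpose to $\Omega$.

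The covolume of $\mathcal L_j$ is always at least $1$. Initially it is at most $(2^w\sqrt d)^{\operatorname{rank}\mathcal L_j}$, by Hadamard's inequality. If $(P_j)_{ii}<1$, zeroing coordinate $i$ multiplies the covolume by $\sqrt{1-(P_j)_{ii}}$. If $(P_j)_{ii}=1$, it lowers the rank by one and divides the covolume by a positive integer. Hence each step lowers
\[
\sum_j\big(\operatorname{rank}\mathcal L_j+2\sqrt d\,\ln\operatorname{covol}\mathcal L_j\big)
\]
by at least one. The process stops with $|\Omega|=O(nw\sqrt d)=O(d^{1.9})$. We denote the final objects by $\Omega_t$ and $P_{j,t}$. They are determined by $\mathcal O_t$, and $\sum_j\tr P_{j,t}\le n$.

Let $\mathcal R$ be the space of matrices whose $j$th row lies in the range of $P_j$ for every $j$. Let $\mathcal K$ be the self-adjoint operator on $\mathcal R$ defined by $\langle X,\mathcal KY\rangle=\langle X,Y^T\rangle$. In an orthonormal basis of matrices $e_jp^T$, the sum of its squared entries is
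\[
\sum_{i,j}(P_j)_{ii}(P_i)_{jj}\le nd^{-1/2}\le d^{0.9}.
\]
Put $\zeta=d^{-1/30}$. At most $d^{29/30}$ eigenvalues of $\mathcal K$ are below $-\zeta$. Let $\mathcal R_1$ be the span of their eigenvectors, and let $\mathcal R_2$ be the span of the others. The map $\sym$ sends orthonormal eigenvectors with eigenvalues $k_l$ to orthogonal matrices with squared norms $(1+k_l)/2$.

Thus $Z_t$ lies in the orthogonal sum of three spaces: the symmetric matrices supported on $\Omega$, the space $\sym\mathcal R_1$, and the space $\sym\mathcal R_2$. We project $\sym(yu^T)$ onto each one and multiply the squared norm by $2/d$. The first two spaces give a positive semidefinite form in $y$, of trace at most
\[
\tfrac2d\big(|\Omega|\,\|u\|_\infty^2+d^{29/30}\|u\|^2\big).
\]
Row $j$ of $\sym(yu^T)$ is $(y_ju+u_jy)/2$. So the third space gives at most
\begin{align*}
&\frac1{(1-\zeta)d}\sum_j\|y_jP_ju+u_jP_jy\|^2\\
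&\quad\le\frac{1+4\zeta}d\sum_jy_j^2\|P_ju\|^2+\frac4{\zeta d}\sum_ju_j^2\|P_jy\|^2 .
\end{align*}
Substituting in (\ref{eq:form}), we obtain for all $t$ that
\begin{equation}\label{eq:diag}
\Sigma_t\preceq\gamma^2I+\theta^2\diag\big(\|P_{j,t}u\|^2/d\big)+N_t ,
\end{equation}
where $N_t\succeq0$ and $\tr N_t=O(d^{-1/30}\|u\|^2+d^{0.9}\|u\|_\infty^2)$. In particular, $\max_t\tr N_t/d=o(1)$.

\step{Step 4 (The machines must track $s_t$):} Consider the grid formed by $n$ and the multiples of $\lceil d^{0.9}\rceil$ below it. It has $O(d^{0.5})$ points. Between consecutive grid points, $\tau_t$ grows by at most $\omega=O(d^{-1.1}\|u\|^2)=o(1)$. Let
\[
v=800\gamma^2,\qquad T=\lfloor1/(12800\gamma)\rfloor .
\]
For $0\le k\le T$, let $t_k$ be the first grid point with $\tau_t\ge\gamma^2+kv$, or $t_k=n$ if there is none. These are stopping times, with $t_0=0$. Since $\gamma^2+Tv\le\gamma/8$, we have $\tau_{t_k}\le\gamma/8+\omega$.

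We claim that at each time $t=t_k$,
\begin{align}
\E\avg_j\|s_t-P_{j,t}u\|^2&\le2\gamma^2d,\label{eq:track}\\
\E\|\Sigma_t-\tau_tI\|_*&\le4\gamma^2d.\label{eq:iso}
\end{align}
We omit the time index in the proof of this claim. Apply (\ref{eq:stein}) to $\sum_jP_j$ at every grid point, and add the results. This gives
\[
\avg_j\|P_j(s-u)\|^2/d=o(1).
\]
Let $\psi_j=\|P_js\|^2/d$. By the Cauchy--Schwarz inequality, $\avg_j\big|\psi_j-\|P_ju\|^2/d\big|=o(1)$. By (\ref{eq:norm}), $\max_j\psi_j\le\tau+o(1)\le\gamma/8+o(1)$. Since $\theta^2\le1+3\gamma$, inequality (\ref{eq:diag}) becomes
\begin{equation}\label{eq:tight}
\Sigma\preceq\tfrac32\gamma^2I+\diag(\psi_j)+N',
\end{equation}
where $N'\succeq0$ and $\tr N'/d=o(1)$.

Taking traces in (\ref{eq:tight}) gives $\tau-\avg_j\psi_j\le\frac32\gamma^2+o(1)$. This proves (\ref{eq:track}), because
\[
\|s-P_ju\|^2=\|s\|^2-d\psi_j+\|P_j(s-u)\|^2 .
\]
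Inequality (\ref{eq:tight}) also shows that the positive part of $\Sigma-\tau I$ has trace at most $(\frac32\gamma^2+o(1))d$. The matrix $\Sigma-\tau I$ has trace zero, so (\ref{eq:iso}) follows.

\step{Step 5 (Tracking costs bits):} For $1\le k\le T$, define
\begin{gather*}
Y_k=\frac{s_{t_k}-s_{t_{k-1}}}{\sqrt v},\qquad a_{jk}=\frac{(P_{j,t_k}-P_{j,t_{k-1}})u}{\sqrt v},\\
S_k=\Sigma_{t_k}-\Sigma_{t_{k-1}},\qquad \delta_k=\tfrac1d\tr S_k .
\end{gather*}
By (\ref{eq:track}) and (\ref{eq:iso}),
\begin{equation}\label{eq:close}
\E\avg_j\|a_{jk}-Y_k\|^2\le\frac d{100},\quad \E\|S_k-\delta_kI\|_*\le\frac{vd}{100}.
\end{equation}
We always have $\delta_k\le v+\omega$. Hence $\E\|Y_k\|^2\le(1+o(1))d$ and $\E\avg_j\|a_{jk}\|^2\le2d$. On the event in (\ref{eq:reach}), we also have $\delta_k\ge v-\omega$.

We now replace $Y_k$ by a sub-Gaussian vector that is correlated with it. For $t_{k-1}\le t\le t_k$, let $X_t=vI+\Sigma_t-\Sigma_{t_{k-1}}$, and define
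\[
\tilde Y_k=\sqrt v\sum_{t_{k-1}<t\le t_k}g_tX_t^{-1}h_t .
\]
The Sherman--Morrison formula gives
\[
X_t^{-1}h_th_t^TX_t^{-1}\preceq X_{t-1}^{-1}-X_t^{-1}.
\]
So the conditional covariances of the terms of $\tilde Y_k$ sum to at most $I$. Consequently $\E\|\tilde Y_k\|^2\le d$, and for all vectors $a_1,\dots,a_T$ that depend only on $u$,
\begin{equation}\label{eq:subg}
\E\exp\sum_k\big(\langle a_k,\tilde Y_k\rangle-\tfrac12\|a_k\|^2\big)\le1 .
\end{equation}
On the other hand, $X_t\preceq vI+S_k$, and $x/(v+x)$ is $1/v$-Lipschitz for $x\ge0$. Using (\ref{eq:reach}) and (\ref{eq:close}), we get
\begin{align*}
\E\langle Y_k,\tilde Y_k\rangle&=\E\sum_{t_{k-1}<t\le t_k}h_t^TX_t^{-1}h_t\\
&\ge\E\tr\big(S_k(vI+S_k)^{-1}\big)\\
&\ge\big(\tfrac14-\tfrac1{100}-o(1)\big)d .
\end{align*}
By (\ref{eq:close}) and the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:corr}
\E\avg_j\langle a_{jk},\tilde Y_k\rangle\ge d/8 .
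\end{equation}

Let $D_j$ be a prefix-free description of the following data:
\begin{itemize}
\item the bits received by machine $j$;
\item the results of its evaluations;
\item for each $k$, the number of its evaluations up to time $t_k$, and row $j$ of $\Omega_{t_k}$.
\end{itemize}
The first two items determine the points that machine $j$ evaluated. Hence $D_j$ and $u$ determine $a_{j1},\dots,a_{jT}$. We can choose the encoding so that
\[
\sum_j|D_j|\le2B+O(nw+Td^{1.9}\log d)=2B+o(1)d^2 .
\]

For each possible value $D$ of $D_j$, apply (\ref{eq:subg}) to the corresponding vectors $a_{jk}/16$. We add these inequalities with weights $2^{-|D|}$. By Kraft's inequality,
\[
\E\Big[2^{-|D_j|}\exp\sum_k\Big(\frac{\langle a_{jk},\tilde Y_k\rangle}{16}-\frac{\|a_{jk}\|^2}{512}\Big)\Big]\le1 .
\]
Jensen's inequality and (\ref{eq:corr}) now give
\[
\sum_j\E|D_j|\ge Td^2\Big(\frac1{128}-\frac1{256}\Big)=\frac{Td^2}{256}.
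\]
Therefore $B\ge Td^2/600$, and $T$ is of order $\sqrt\kappa$.
\end{proof}

Note that Theorem~\ref{thm:lower} does not charge for the replies, and that it holds for all resolutions $\Delta$ and $\Delta'$. Take $d$ to be a large fixed power of $\kappa$, with $\epsilon=R^2/\kappa$ and $\rho=1/2$. Then the least traffic with few evaluations is $\tilde\Theta(d^2\sqrt\kappa)$, while Theorem~\ref{thm:upper} achieves $O(d^2\kappa^{2/5}\log^3\kappa)$.

\section{Conclusion}\label{sec:conclusion}
In this paper, we have shown that acceleration is not the limit of communication efficiency when each machine holds one quantized partial derivative. Over point-to-point links, $\tilde O(d^2\kappa^{2/5})$ bits suffice for every smooth strongly convex function with $\kappa\le d^5$. We have also shown that, in high dimension, $\Omega(d^2\sqrt\kappa)$ bits are necessary for every protocol with few evaluations.

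We have not proved that the exponent $2/5$ is optimal, since our lower bound does not cover protocols with unrestricted local computation. That bound also lacks the factor $\log(R^2/\epsilon)$ present in the upper bounds. Finally, we have not optimized the constants or the polynomial number of evaluations, and we make no claim about practical performance.

\end{document}
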